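# Universal Overlap Sketches of Subpolynomial Size at Small Constant Error Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overlaps between long DNA reads are usually detected from short sketches. At a constant error rate, sketches that look for a shared $k$-mer need a number of bits polynomial in the read length $n$. We introduce *subspace hashing*, which estimates the overlap to any fixed distortion from

$$B=\exp\big(O((\log n)^{\log_3 2})\big)=n^{o(1)}$$

bits per read. One sketch serves all binary sources of entropy rate at least $H$, including all stationary ergodic ones. The reads suffer independent insertions, deletions and substitutions at known rates of at most $c_0H^2$, where $c_0$ is an absolute constant. The result follows from a guarantee for individual strings: with high probability every long shared segment is detected, and a segment can be mistaken only for members of a list that is exponentially smaller than the set of all strings. We also show that bounded sketches cannot serve this whole class of sources. In the presence of deletions, any distortion below $1/4$ requires $\Omega(\log\log n)$ bits.

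## I. Introduction

Genome assembly begins by finding the pairs of reads that overlap. Aligning all pairs is too slow, so each read is first reduced to a sketch, and the sketches are compared instead [2], [3]. Two things make this comparison hard. Long reads contain a constant fraction of errors, many of them insertions and deletions (indels). Genomes also have biases and repeats that no i.i.d. model captures.

Shomorony and Kamath [1] posed overlap sketching as a rate-distortion problem. For an i.i.d. genome, their locational hashing reaches distortion $D$ with $O(\log^2(1/D))$ bits, independently of the read length $n$. It tolerates substitutions at rate $O(1/\log n)$. For a constant rate $p$ their analysis suggests $n^{O(p)}$ bits, and min-hashing of long $k$-mers has a similar cost.

Other known tools do not cover constant indel rates on general sources.

- Exact edit-distance sketches grow at least linearly in the number of edits [5].
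- The Ostrovsky–Rabani embedding [6] has distortion $\exp(O(\sqrt{\log n\log\log n}))$, which is the right order for embeddings into $\ell_1$ [7]. Its guarantee is vacuous at a constant error rate.
- Sketches for cyclic shifts [8] allow substitutions only.
- For uniformly random strings, sums over long blocks reveal whether two noisy copies have the same origin [4]. A source can suppress this statistic. A random concatenation of the words 01 and 10 has entropy rate $1/2$, yet every block is balanced up to an additive constant.

We show that $n^{o(1)}$ bits suffice for every source whose entropy rate exceeds a constant times the square root of the error rate. The encoder knows the channel, but it needs no model of the source and no mixing assumption. To our knowledge this is the first subpolynomial bound of this generality. We also prove that, with deletions, a sketch that serves all such sources must grow with $n$.

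The closest work in technique is the quasipolynomial trace reconstruction algorithm of Burudgunte, Valiant and Wang [9]. We use two ideas that appear there. One is an induction over $O(\log\log n)$ scales that exploits the square-root drift caused by random indels. The other is the simulation of several independent traces from one. Each of their steps roughly squares the window and triples the order of a statistic, and the final signal is inverse quasipolynomial. Sketching needs a much stronger signal. Our step roughly *cubes* the window and only *squares* the signal, which gives the exponent $\log_3 2$. The price is that our statistic determines a string only up to a list.

## II. Problem Setting

The genome is a random string $X\in\{0,1\}^{2n}$. For an overlap $\theta\in\{0,1/n,\dots,1\}$, put $o=(1-\theta)n$. The reads $Y_1,Y_2$ are independent outputs of a channel $\mathcal C$ on $X[0:n)$ and $X[o:o+n)$.

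The channel acts in two stages. Before each input bit it inserts $j\ge0$ uniform bits with probability $(1-p_{\rm ins})p_{\rm ins}^j$. It then deletes each bit of the result with probability $p_{\rm del}$, and flips each surviving bit with probability $p_{\rm sub}\le 1/2$. All choices are independent. We write $p<1$ for the largest of the three rates.

A *source* specifies a law $P$ of $X$ for each $n$.

**Definition 1.** A source has *entropy rate at least $H$* if, for every $\epsilon>0$, with probability tending to one,

$$P\big(X[i:j)\mid X[0:i)\big)\le 2^{-H(j-i)+\epsilon n}\quad\text{for all }0\le i<j\le 2n. \tag{1}$$

By the Shannon–McMillan–Breiman theorem, this includes every stationary ergodic source whose entropy rate, in the usual sense, is at least $H$.

A sketching procedure maps each read separately to $B$ bits, and a decoder computes $\hat\theta$ from the two sketches. They may use private randomness and a shared random seed. They may depend on $n$, $D$, $H$ and the channel, but not otherwise on the source.

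**Definition 2.** A size $B=B(n)$ is *achievable for $(D,H)$* if some sketching procedure of that size and some decoder satisfy

$$\limsup_{n\to\infty}\ \max_\theta E[(\theta-\hat\theta)^2]\le D$$

for every source of entropy rate at least $H$.

**Notation:** Logarithms are binary and $\gamma=\log_3 2\approx0.631$. The substring $x[a:b)$ consists of positions $a,\dots,b-1$. Strings are padded on the right with zeros when needed. Hilbert spaces are complex and finite-dimensional, and operators carry the Frobenius norm. The letter $C$ denotes absolute constants.

## III. $k$-mer-based Sketching

Min-hashing [2], [3] compares the sets of $k$-mers (length-$k$ substrings) of two reads. For a $k$-mer to identify its location, $k$ must be about $(\log n)/H$ or more. It then survives in both reads with probability $n^{-\Omega(p/H)}$, so polynomially many hashes are needed to see a true match. We will use $k$-mers only on windows of constant length. This section isolates the property of them that we need.

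It is convenient to work with an auxiliary channel $\mathcal W$, which the encoder will simulate. Fix $0<\kappa\le1/100$. The channel $\mathcal W$ copies each bit with probability $1-\kappa$. Otherwise it replaces the bit by a uniform string whose length has law

$$\nu(j)=\frac{72}{(j+2)(j+3)(j+4)(j+5)},\qquad j\ge0 .$$

This law has mean 1 and variance 6. Let $S_t$ be the length of the output produced by the first $t$ input bits. The law of $(S_t)$ does not depend on the input, and Kolmogorov's inequality gives

$$\Pr\Big(\max_{t\le m}|S_t-t|\ge a\Big)\le m/a^2. \tag{2}$$

A *probe at scale $\Delta$* is a map $\phi$ from $\{0,1\}^{5\Delta}$ to the unit ball of a Hilbert space $\mathcal H$. We write $\phi(Y,a)=\phi(Y[a:a+5\Delta))$.

A *context* for $x\in\{0,1\}^\Delta$ is any random pair of strings $(Z,Z')$ that is independent of the noise in $\mathcal W(x)$ and has $|Z|\le3\Delta$. Let

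$$\mathcal M_\phi(x)=\big\{E\,\phi\big(Z\,\mathcal W(x)\,Z',\,0\big):\ (Z,Z')\text{ is a context}\big\}.$$

These are the possible means of the probe when the position and the surroundings of $x$ are unknown.

**Definition 3.** The map $\phi$ is a *$(\Delta,\lambda,h)$-probe* if every closed ball of radius $\lambda$ in $\mathcal H$ meets $\mathcal M_\phi(x)$ for at most $2^{h\Delta}$ strings $x$.

**Lemma 1.** For all $\Delta$ large enough in terms of $\kappa$, there is a $(\Delta,\Delta^{-1/20},62\kappa)$-probe.

*Proof.* Let $k=\lfloor(\log\Delta)/(60\kappa)\rfloor$ and $\sigma=\Delta^{-1/40}$, so that $(1-\kappa)^k\ge\sigma$. Let $\phi$ be the indicator vector of the set of $k$-mers in the window, divided by $\sqrt{5\Delta}$. The entries of $\pi=\sqrt{5\Delta}\,E\phi$ are occurrence probabilities, and they sum to at most $5\Delta$. By (2), every $k$-mer $u$ of $x$ has $\pi(u)\ge\sigma-1/\Delta\ge3\sigma/4$, in any context.

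Fix a ball of radius $\sigma^2$ and one mean in it, with vector $\pi_0$. Call $u$ heavy if $\pi_0(u)\ge\sigma/4$. There are at most $20\Delta/\sigma$ heavy $k$-mers. If $x$ has a mean in the ball, then $\|\pi-\pi_0\|^2\le20\Delta\sigma^4$. So $x$ has at most $80\Delta\sigma^2$ distinct $k$-mers that are not heavy.

List those $k$-mers, using $o(\Delta)$ bits. Then cut $x$ into $k$-mers, describe each by an index of $\frac{41}{40}\log\Delta+O(1)$ bits, and write out the remainder. The total is $(61.5\kappa+o(1))\Delta$ bits. ∎

A probe at a scale close to $n$ will yield a sketch of $\lambda^{-O(1)}$ bits. Lemma 1 alone therefore gives only a polynomial bound. We need $\lambda=\Delta^{-o(1)}$.

## IV. Main Results

**Theorem 1.** There is an absolute constant $c_0>0$ such that the following holds for all $0<H\le1$ and $0<D<1/4$.

(a) If $p\le c_0H^2$, then $B=\exp(O((\log n)^\gamma))$ is achievable for $(D,H)$. The implied constant depends only on $H$.

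(b) If $p_{\rm del}>0$, then every size achievable for $(D,H)$ satisfies $B\ge c\log\log n$ for all large $n$. Here $c>0$ depends only on the channel.

Part (a) follows from a statement about local alignments of arbitrary strings.

**Theorem 2.** Let $0<h\le1$ and $p\le 4c_0h^2$. There is a constant $A=A(h)$ such that the following holds for all large $n$, with $\lambda=2^{-A(\log n)^\gamma}$. There are a sketching procedure of size at most $\lambda^{-19}$, a test, and lists $\mathcal L(z)\subseteq\{0,1\}^{|z|}$ with $|\mathcal L(z)|\le2^{h|z|}$, which have this property.

Fix any $x_1,x_2\in\{0,1\}^n$, and give the test the sketches of independent reads $\mathcal C(x_1)$ and $\mathcal C(x_2)$. With probability at least $1-n^{-1/2}$, for all $\ell\ge\lambda n$ and all segments $z_i=x_i[t_i:t_i+\ell)$, $0\le t_i\le n-\ell$:

1. if $z_1=z_2$, the test accepts $(t_1,t_2,\ell)$;
2. if the test accepts $(t_1,t_2,\ell)$, then $z_2\in\mathcal L(z_1)$.

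We now describe the three components of the scheme.

### A. Subspace Hashing

A set of $k$-mers can be identified with the span of the corresponding standard basis vectors. Passing to the span forgets order, which gives robustness to shifts. It also forgets multiplicity, so that repeats cannot drown out the rest of the string. Subspace hashing applies the same operation to the values of a probe. We represent a subspace by its projector, as is standard in array processing and kernel methods [10], [11].

Let $\phi$ be a probe at scale $\Delta$. Let $K\ge1$ and $N\ge24$ be integers, with $N$ even. Put

$$\Delta'=KN\Delta,\qquad G=N/2-4,\qquad \zeta=e^{2\pi\sqrt{-1}/N}.$$

For $\omega\in\mathbb Z_N$, take the Fourier transform of $G$ successive probe values:

$$F_\omega(Y,a)=\frac1{\sqrt N}\sum_{j=0}^{G-1}\zeta^{\omega j}\,\phi(Y,a+j\Delta).$$

Given $Y\in\{0,1\}^{5\Delta'}$, draw $U$ uniformly from $\{0,\dots,G\Delta-1\}$. Let $\Pi_\omega$ be the orthogonal projector onto

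$$\operatorname{span}\{F_\omega(Y,a):\ 0\le a<5\Delta',\ a\equiv U \bmod G\Delta\}.$$

Since $G\ge N/3$, its rank is at most $15K$. Hence

$$\phi'(Y)=(15KN)^{-1/2}\,\big(E_U\Pi_\omega\big)_{\omega\in\mathbb Z_N} \tag{3}$$

is a probe at scale $\Delta'$.

**Lemma 2.** Let $\phi$ be a $(\Delta,\lambda,h)$-probe, with $\lambda\le1$ and $\Delta$ larger than an absolute constant. Put $\eta=(\log\Delta)^{-2}$ and $\lambda'=\eta^8\lambda^2$. If $N\ge1/\eta$ and $K,N\le\eta\lambda'\Delta$, then $\phi'$ is a $(KN\Delta,\ \lambda',\ h+C/\log\Delta)$-probe.

Both $N$ and $K$ can be nearly as large as $\Delta$, for different reasons. The drift accumulated over $N\Delta$ bits is below $\Delta$ when $N\ll\Delta$. A vector in a known $K$-dimensional space is much cheaper to describe than $\Delta$ source bits when $K\ll\Delta$. Iterating Lemma 2 from Lemma 1 gives the following (Appendix A).

**Lemma 3.** There is $A=A(\kappa)$ such that, for all large $T$, there is a $(\Delta,\,2^{-A(\log T)^\gamma},\,63\kappa)$-probe with $T/\log^3T\le\Delta\le T$.

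### B. Two Reads from One

The noise in a probe can be much larger than $\lambda$, and its variance depends on the unknown string. To estimate a squared distance between means without bias, we use two independent observations of each string. The next lemma extends the trace-splitting idea of [9] to our channel (Appendix B).

**Lemma 4.** There is an absolute constant $c_1>0$ such that the following holds if $p\le c_1\kappa^2$. A randomized map, which does not depend on $x$, turns one sample of $\mathcal C(x)$ into two independent samples of $\mathcal W(x)$.

### C. The Sketch and the Test

Set $\kappa=h/100$ and $c_0=c_1/40000$. Let $\lambda=2^{-A(\log n)^\gamma}$, with $A$ from Lemma 3. That lemma, with $T=\lambda^8n$, gives a $(\Delta,\lambda,63\kappa)$-probe $\phi$ with $\lambda^9n\le\Delta\le\lambda^8n$. Its moving average

$$\psi(Y,a)=\frac1\Delta\sum_{r=0}^{\Delta-1}\phi(Y,a+r)$$

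is $(2/\Delta)$-Lipschitz in $a$.

The encoder splits its read $Y_i$ into copies $Y_i^1,Y_i^2$ by Lemma 4. It evaluates $\psi$ on both copies at all multiples of $s=\lceil\lambda^3\Delta\rceil$ in $[0,n]$. This gives $O(\lambda^{-12})$ vectors. It applies a shared Johnson–Lindenstrauss map [12] to $O(\lambda^{-6}\log n)$ real dimensions, and stores $O(\log n)$ bits per coordinate. The sketch has at most $\lambda^{-19}$ bits. With probability at least $1-1/n$, the two sketches determine the real parts of all inner products between their vectors to within $\lambda^3$.

Let $[t]$ be $t$ rounded down to a multiple of $s$. Given $(t_1,t_2,\ell)$, let $J$ be the set of multiples of $\Delta$ in $[0,\ell-8\Delta]$, and put

$$u_a^c=\psi(Y_1^c,[t_1+a])-\psi(Y_2^c,[t_2+a]),\qquad 
\Lambda=\frac1{|J|}\sum_{a\in J}\operatorname{Re}\langle u_a^1,u_a^2\rangle. \tag{4}$$

The test accepts if its estimate of $\Lambda$ is at most $\lambda^{5/2}$.

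## V. Proof of Main Result

We prove Lemma 2, then Theorem 2, then Theorem 1(a). The converse is in Appendix C.

### A. Proof of Lemma 2

Fix a ball of radius $\lambda'$. We give a short description of every $x\in\{0,1\}^{\Delta'}$ that has, in some context, a mean of $\phi'$ in this ball. The hypotheses imply $\lambda'\ge1/\Delta$.

Fix one mean in the ball, and write it as $(15KN)^{-1/2}(\Gamma_\omega)_\omega$. It is the same for all $x$ and so needs no description. Each $\Gamma_\omega$ is positive semidefinite with trace at most $15K$. Let $\Gamma'_\omega=E\,\Pi_\omega$ be the corresponding operators for $x$ in its context $(Z,Z')$. Then

$$\sum_\omega\|\Gamma'_\omega-\Gamma_\omega\|^2\le60KN\lambda'^2. \tag{5}$$

Let $V_\omega$ be spanned by the top $\lceil\eta\Delta\rceil$ eigenvectors of $\Gamma_\omega$, or let $V_\omega=\mathcal H$ if there are fewer. For every unit vector $e\perp V_\omega$,

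$$\langle e,\Gamma_\omega e\rangle\le15K/(\eta\Delta)\le15\lambda'. \tag{6}$$

**Step 1: the signal of a piece.** Cut $x$ into $K$ *pieces* of length $N\Delta$. Cut each piece into *cells* $0,\dots,N-1$ of length $\Delta$. Let $W_i$ be the output of $\mathcal W$ on piece $i$. Let $\mathcal E_i$ be the event that $|S_t-t|<\Delta$ throughout this piece, with $S_t$ counted from its start. By (2), $\mathcal E_i$ fails with probability at most $N/\Delta\le\eta\lambda$.

With $r$ uniform on $\{0,\dots,\Delta-1\}$, define

$$m_{i,j}=E\big[\mathbf 1_{\mathcal E_i}\,\phi(W_i,r+j\Delta)\big],\qquad 0\le j\le N-10,$$

and let $m_{i,j}=0$ for $N-10<j<N$. For $j\le N-10$ these vectors have two properties.

- **(P1)** $m_{i,j}$ is determined by $j$ and cells $j-1,\dots,j+6$ of the piece. Indeed, on $\mathcal E_i$ the window lies inside the output of these cells.
- **(P2)** $m_{i,j}$ is within $\eta\lambda$ of a point of $\mathcal M_\phi(\text{cell }j+2)$. To see this, condition on the event $|S_{(j+2)\Delta}-(j+2)\Delta|<\Delta$. This event contains $\mathcal E_i$ and involves only earlier cells. Under it, the window sees cell $j+2$ in a valid context. The conditional mean differs from $m_{i,j}$ by at most $\Pr(\mathcal E_i^c)$.

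Let $b_i$ be the position at which $W_i$ starts in $Z\,\mathcal W(x)\,Z'$. The offset $R_i=(U-b_i)\bmod G\Delta$ is uniform, and it is independent of the noise and the context. Write $R_i=\rho\Delta+r$ with $0\le r<\Delta$, and set

$$\tilde F_{i,\omega}=\mathbf 1_{\mathcal E_i}\,\zeta^{\omega\rho}F_\omega(W_i,R_i)
=\frac{\mathbf 1_{\mathcal E_i}}{\sqrt N}\sum_{j=\rho}^{\rho+G-1}\zeta^{\omega j}\phi(W_i,r+j\Delta).$$

By Parseval's identity, $\sum_\omega\|\tilde F_{i,\omega}\|^2\le N$. The mean of $\tilde F_{i,\omega}$ is

$$f_{i,\omega}=\frac1{\sqrt N}\sum_{j=0}^{N-1}\zeta^{\omega j}\tau_j\,m_{i,j},\qquad 
\tau_j=\frac{\max\{0,\min\{j+1,\,2G-1-j\}\}}{G}. \tag{7}$$

It depends only on piece $i$.

Suppose $|\mathcal W(x)|\le2\Delta'$, which fails with probability at most $1/\Delta'$. Then all of $\mathcal W(x)$ lies in the window of $\phi'$. Each $\tilde F_{i,\omega}$ is then zero or a multiple of one of the vectors defining $\Pi_\omega$, so

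$$\Pi_\omega\tilde F_{i,\omega}=\tilde F_{i,\omega}. \tag{8}$$

**Step 2: most signals are almost in a known subspace.** Define

$$V_{i,\omega}=V_\omega+\operatorname{span}\{f_{i',\omega}:i'<i\},\qquad 
\delta_{i,\omega}=\operatorname{dist}(f_{i,\omega},V_{i,\omega}).$$

Let $e_{i,\omega}$ be the unit vector along the component of $f_{i,\omega}$ orthogonal to $V_{i,\omega}$, or zero if that component vanishes. For fixed $\omega$, the nonzero $e_{i,\omega}$ are orthonormal and orthogonal to $V_\omega$. The operator $\sum_i e_{i,\omega}e_{i,\omega}^*$ therefore has squared norm at most $K$. By (5), (6) and Cauchy–Schwarz,

$$E\sum_{i,\omega}\|\Pi_\omega e_{i,\omega}\|^2=\sum_{i,\omega}\langle e_{i,\omega},\Gamma'_\omega e_{i,\omega}\rangle\le(15+\sqrt{60})\lambda'KN\le23\lambda'KN .$$

On the other hand, $\delta_{i,\omega}=E\langle e_{i,\omega},\tilde F_{i,\omega}\rangle$. By (8) and Cauchy–Schwarz again,

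$$\sum_{i,\omega}\delta_{i,\omega}\le\sqrt{KN}\Big(E\sum_{i,\omega}\|\Pi_\omega e_{i,\omega}\|^2\Big)^{1/2}+\frac{KN}{\Delta'}\le6\eta^4\lambda KN .$$

Put $\xi=\eta^3\lambda$ and $\Omega_i=\{\omega:\delta_{i,\omega}>\xi\}$. We obtain

$$\sum_i|\Omega_i|\le6\eta KN. \tag{9}$$

**Step 3: describing the pieces.** We describe the pieces in order, so the spaces $V_{i,\omega}$ are known when piece $i$ is reached. We use the standard bound on nets: in a known space of dimension $d$, a vector of norm at most $\Delta$ can be specified to accuracy $1/\Delta$ with $O(d\log\Delta)$ bits.

*(i) Frequencies outside $\Omega_i$.* Specify $\Omega_i$ with $N$ bits. For each $\omega\notin\Omega_i$, specify $v_\omega\in V_{i,\omega}$ within $2\xi$ of $f_{i,\omega}$. Since $\dim V_{i,\omega}=O(\eta\Delta)$, this takes $O(N\eta\Delta\log\Delta)$ bits in all. What remains unknown is

$$w_j=\tau_jm_{i,j}-\frac1{\sqrt N}\sum_{\omega\notin\Omega_i}\zeta^{-\omega j}v_\omega .$$

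Let $q=|\Omega_i|$ and $\mathcal A=\operatorname{span}\{f_{i,\omega}:\omega\in\Omega_i\}$, so $\dim\mathcal A\le q$. Inverting (7) and using Parseval's identity gives

$$\sum_j\operatorname{dist}(w_j,\mathcal A)^2\le4\xi^2N,\qquad \sum_j\|w_j\|^2\le2N .$$

Put $\beta=\eta^2\lambda$. Call $j$ *good* if $\tau_j\ge\eta$ and $\operatorname{dist}(w_j,\mathcal A)\le\beta$. Since $\eta N\ge1$, all but $O(\eta N)$ indices are good. Mark the good ones with $N$ bits.

*(ii) Frequencies in $\Omega_i$.* Select good indices one at a time, as long as some good $w_j$ is farther than $4\beta$ from the span of the selected vectors. Suppose $m$ are selected. Their Gram determinant is at least $(16\beta^2)^m$.

Assume $m>2q$. The $q$ largest eigenvalues of the Gram matrix are each at most $2N$. The others sum to at most $m\beta^2$, because every selected vector is within $\beta$ of $\mathcal A$. The AM–GM inequality gives

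$$(16\beta^2)^m\le(2N)^q(2\beta^2)^{m-q},$$

that is, $8^m\le(N/\beta^2)^q$. So in all cases $m=O(q\log\Delta)$.

Mark the selected indices. For each of them, write out the at most eight cells in (P1). This determines the selected vectors exactly, at a cost of $N+O(|\Omega_i|\Delta\log\Delta)$ bits. Their span has dimension at most $N\le\eta\Delta$. For each good $j$, specify a vector of this span within $5\beta$ of $w_j$. This takes $O(N\eta\Delta\log\Delta)$ bits in all.

*(iii) The cells.* For good $j$ we now know $m_{i,j}$ to within $5\beta/\eta=5\eta\lambda$. By (P2), we know a ball of radius $6\eta\lambda\le\lambda$ that meets $\mathcal M_\phi(\text{cell }j+2)$. Hence $\lceil h\Delta\rceil$ bits identify that cell. Write out the remaining $O(\eta N)$ cells.

Summing over the pieces and using (9), the description has at most

$$\big(h+O(\eta\log\Delta)\big)KN\Delta=\big(h+O(1/\log\Delta)\big)\Delta'$$

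bits. It determines $x$, which proves the lemma. ∎

### B. Proof of Theorem 2

For $y\in\{0,1\}^{8\Delta}$, let $\mu(y)=E\,\psi(\mathcal W(y),0)$. Conditioning on $|S_{2\Delta}-2\Delta|<\Delta$ shows that $\mu(y)$ is within $4/\Delta$ of a point of $\mathcal M_\phi(y[2\Delta:3\Delta))$. For strings of length $\ell\ge\lambda n$, define

$$d(z_1,z_2)=\frac1{|J|}\sum_{a\in J}\big\|\mu(z_1[a:a+8\Delta))-\mu(z_2[a:a+8\Delta))\big\|^2,$$

$$\mathcal L(z_1)=\{z_2:\ d(z_1,z_2)\le2\lambda^{5/2}\}.$$

**Size of the lists.** Let $z_2\in\mathcal L(z_1)$. For all but an $8\sqrt\lambda$ fraction of the $a\in J$, the two means are within $\lambda/2$ of each other. For such $a$, the string $z_2[a+2\Delta:a+3\Delta)$ is one of at most $2^{63\kappa\Delta}$ strings determined by $z_1$ and $a$. Mark these $a$, give the indices of these strings, and write out the other $o(\ell)$ bits of $z_2$. This gives $\log|\mathcal L(z_1)|\le(63\kappa+o(1))\ell\le h\ell$.

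**Accuracy of the test.** By (2), with probability $1-n^{-1+o(1)}$, all four copies satisfy $|S_t-t|\le\lambda^3\Delta$ for all $t\le n$.

Define $\Lambda^*$ by replacing each $\psi(Y_i^c,[t])$ in (4) with $\psi(W,0)$, where $W$ is the part of $Y_i^c$ produced by $x_i[t:t+8\Delta)$. On the event above, $\psi(W,0)=\psi(Y_i^c,S_t)$. The Lipschitz bound then gives $|\Lambda-\Lambda^*|=O(\lambda^3)$.

Copies 1 and 2 are independent, so $E\Lambda^*=d(z_1,z_2)$. The terms of $\Lambda^*$ are bounded by 4 in absolute value. They split into eight families of independent terms, according to $a/\Delta \bmod 8$. Since $|J|\ge\lambda^{-7}/2$, Hoeffding's inequality gives

$$\Pr\big(|\Lambda^*-d(z_1,z_2)|>\lambda^3\big)\le e^{-\Omega(1/\lambda)} .$$

This allows a union bound over the at most $n^3$ triples. With probability at least $1-n^{-1/2}$, every estimate used by the test is therefore $d(z_1,z_2)+O(\lambda^3)$. Both claims follow. ∎

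### C. Proof of Theorem 1(a)

Apply Theorem 2 with $h=H/2$ and $\ell=\lfloor\sqrt D\,n\rfloor$. Let $t$ be the least position such that $(t,0,\ell)$ is accepted, with $t=n$ if there is none. Output $\hat\theta=1-t/n$.

Assume the conclusions of Theorem 2 hold. If $o\le n-\ell$, then $(o,0,\ell)$ is accepted and $t\le o$. Otherwise $t\le n<o+\ell$.

If $t\le o-\ell$, then $X[o:o+\ell)$ belongs to one of at most $n$ lists that are determined by $X[0:o)$. By (1) with $\epsilon=H\sqrt D/4$, the probability of this is at most

$$n\,2^{H\ell/2}\,2^{-H\ell+\epsilon n}+o(1)=o(1),$$

uniformly in $\theta$. Hence $|\hat\theta-\theta|\le\sqrt D$ with probability tending to one, uniformly in $\theta$. ∎

## VI. Discussion

At small constant error rates, neither indels nor an unknown source forces overlap sketches to have polynomial size. A lower bound on the entropy rate is enough. The same sketch also locates long shared interior segments, a case raised in [1].

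The result is asymptotic. The constant $c_0$ is small, Lemma 4 uses the exact channel parameters, and we do not claim the linear-time encoding of [1].

Three questions remain open. The first is the true growth of $B$ between $\log\log n$ and $\exp(O((\log n)^\gamma))$. Our converse uses a nonstationary source, and it says nothing about sketches designed only for i.i.d. genomes. The second is whether the condition $p\le c_0H^2$ can be removed. The third is whether the lists in Theorem 2 can be replaced by balls in edit distance.

## Appendix

### A. Proof of Lemma 3

Start from Lemma 1 at scale $\Delta_0=2^{w_0}$, with $w_0$ an integer that is large in terms of $\kappa$. Apply Lemma 2 repeatedly with $K=N=N_j$, the largest power of two allowed. Write $w_j=\log\Delta_j$ and $l_j=\log(1/\lambda_j)$. Then $l_0=w_0/20$, and

$$l_{j+1}=2l_j+16\log w_j,\qquad w_j-\tfrac32l_{j+1}\le\log N_j\le w_j,\qquad w_{j+1}=w_j+2\log N_j .$$

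We claim that $3^jw_0/2\le w_j\le3^jw_0$. If this holds up to $j$, then

$$l_{j+1}\le2^{j+1}\big(l_0+O(\log w_0)\big)\le2^{j+1}w_0/15 .$$

Hence $\log N_j\ge w_j-2^jw_0/5\ge w_j/2$, and Lemma 2 applies. The upper bound on $w_{j+1}$ is immediate. For the lower bound,

$$\frac{w_{j+1}}{3^{j+1}}\ge w_0\Big(1-\frac2{15}\sum_{i\ge0}(2/3)^i\Big)=\frac35w_0 .$$

This proves the claim. The increments of $h$ sum to $O(1/w_0)\le\kappa$. Since $2^j=(3^j)^\gamma$, we also have $l_{j+1}\le Aw_j^\gamma$ for some $A=A(\kappa)$.

Now let $\Delta_j\le T<\Delta_{j+1}$. If $\Delta_j\ge T/\log^3T$, use the $j$th probe. Otherwise let $M$ be the largest power of two not exceeding $T/\Delta_j$, so that $w_j^2\le M<N_j^2$. Apply Lemma 2 to the $j$th probe with $N=\min\{M,N_j\}$ and $K=M/N$. ∎

### B. Proof of Lemma 4

We replace each bit $b$ of the read by an independent pair of strings with a law $K_b$, and concatenate coordinatewise. It remains to find suitable $K_0$ and $K_1$.

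Finite signed measures on pairs of strings form a Banach algebra under the product induced by concatenation. Its unit $1$ is the point mass at the pair of empty strings. Products of nonnegative measures are nonnegative, and total mass is multiplicative.

Let $Q(w)=\nu(|w|)2^{-|w|}$. The law of $\mathcal W(b)$ is $W_b=(1-\kappa)\delta_b+\kappa Q$. We want each source bit $b$ to produce a pair with law $P_b=W_b\otimes W_b$.

Since $\nu(j)=\Theta((j+1)^{-4})$, we have $\nu*\nu\le C\nu$, and hence $QQ\le CQ$. So for any bits $a,b$, each of $\delta_\emptyset$, $W_a$ and $W_aW_b$ is at most $C'Q\le(C'/\kappa)W_b$, with $C'$ absolute. With $M=(C'/\kappa)^2$, this gives

$$1\le MP_b,\qquad P_a\le MP_b,\qquad P_aP_b\le MP_b. \tag{10}$$

Assume $p\le1/(8M)$, which defines $c_1$. Put $\beta=p_{\rm ins}/(1-p_{\rm ins})\le1/(4M)$ and $\bar P=(P_0+P_1)/2$. Define

$$L_b=(1+\beta)(1+\beta\bar P)^{-1}P_b=(1+\beta)\sum_{j\ge0}(-\beta\bar P)^jP_b .$$

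By (10), $\bar P^jP_b\le M^jP_b$. Therefore $\frac23P_b\le L_b\le2P_b$, and $L_b$ has mass one. Now set

$$K_b=\frac{(1-p_{\rm sub})L_b-p_{\rm sub}L_{1-b}-(1-2p_{\rm sub})\,p_{\rm del}\cdot1}{(1-p_{\rm del})(1-2p_{\rm sub})}.$$

The numerator is at least $(\frac78\cdot\frac23-3Mp)P_b\ge0$, and the total mass is one. So $K_b$ is a probability measure. Direct substitution gives

$$p_{\rm del}\cdot1+(1-p_{\rm del})\big((1-p_{\rm sub})K_b+p_{\rm sub}K_{1-b}\big)=L_b .$$

Thus a bit $b$ that enters the second stage of $\mathcal C$ ends up as a pair with law $L_b$. An inserted bit ends up with law $\bar L=(L_0+L_1)/2$, which satisfies $1-p_{\rm ins}\bar L=(1+\beta\bar P)^{-1}$. A source bit $b$ therefore ends up with law

$$(1-p_{\rm ins})\sum_{j\ge0}(p_{\rm ins}\bar L)^jL_b=(1-p_{\rm ins})(1+\beta\bar P)L_b=P_b ,$$

independently of the other source bits. ∎

### C. Lower Bound on Sketch Size

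We construct a genome whose two halves have little mutual information but look the same to any small sketch. The use of Fourier analysis and shift invariance follows [13], [14]. In this part bits are $\pm1$, positions are $1,\dots,n$, and $\chi_I(x)=\prod_{i\in I}x_i$. Implied constants may depend on the channel.

**The source.** Let

$$r=\lfloor(\log\log n)/100\rfloor,\qquad J=20(r+1),\qquad Z_j=2^{2^j\lceil\sqrt{\log n}\rceil}.$$

Then $Z_J=n^{o(1)}$. A *shape of level $j$*, for $0\le j<J$, is a finite set of integers with minimum 0 whose successive differences $g$ satisfy $\prod(g+1)\le Z_j$. The sum of $\prod(g+1)^{-2}$ over all finite sequences of positive integers is $\sum_{k\ge0}(\pi^2/6-1)^k<3$. So there are at most $3Z_j^2$ shapes of level $j$.

For each $j<J$, divide the positions into blocks of length $Z_j^3$. The *class* of $x$ records:

- the first and last $Z_J$ bits of $x$;
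- the sum $\sum_{t\in\text{block}}\chi_{t+\Sigma}(x)$ for each level, each complete block of that level and each shape $\Sigma$ of that level, whenever all its terms are defined.

This is $o(n)$ bits of information. Let $x$ be uniform, and let $x'$ be uniform in the class of $x$.

The genome $X=xx'$ has entropy rate at least 1. Indeed, with probability tending to one the class has $2^{n-o(n)}$ members, and then the length-$i$ prefix of $X$ has probability at most $2^{-i+o(n)}$ for every $i$. By a union bound, with probability tending to one each such prefix also has probability at least $2^{-i-\sqrt n}$. These two bounds give (1).

**The class almost determines every statistic of a read.** For a bounded real function $f$ on strings, let $Tf(x)=E f(\mathcal C(x))$. Let $\|f\|^2=E f(\mathcal C(x))^2$ for uniform $x$. Let $\mathsf P$ be conditional expectation given the class. We claim that

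$$E\,(Tf-\mathsf PTf)^2\le\epsilon_n\|f\|^2,\qquad \epsilon_n=(1-p_{\rm del})^r+O(r/Z_0). \tag{11}$$

Realize substitutions by replacing a bit with a uniform one with probability $2p_{\rm sub}$. Call $I$ *intact* if none of its bits is deleted or replaced. In that case let $A_I$ be their positions in the read. Let $m$ be the length of the read, and let $f_m$ be the restriction of $f$ to strings of length $m$.

Given the locations of all insertions, deletions and replacements, the read of a uniform $x$ is uniform. Hence the Fourier coefficients of $Tf$ are

$$\widehat{Tf}(I)=E\big[\mathbf 1_{I\text{ intact}}\,\hat f_m(A_I)\big].$$

Put $a(I)=E[\mathbf 1_{I\text{ intact}}\,\hat f_m(A_I)^2]$. The map $I\mapsto A_I$ is injective on intact sets. Parseval's identity and Cauchy–Schwarz give

$$\sum_Ia(I)\le\|f\|^2,\qquad \widehat{Tf}(I)^2\le(1-p_{\rm del})^{|I|}a(I).$$

Sets with $|I|>r$ thus account for the first term of $\epsilon_n$.

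Now consider $|I|\le r$. The *gaps* of $I$ are the successive differences of $\{0\}\cup I\cup\{n+1\}$. By averaging, we can choose integers $G_j\in[Z_j^9,Z_j^{10}]$ so that the sets with a gap in some interval $[G_j,G_j+2Z_j^3)$ have total weight $\sum a(I)=O(r/Z_0)\|f\|^2$. Call those sets *borderline*.

A gap is *short at level $j$* if it is less than $G_j$, and *long* otherwise. For a fixed gap $g$, the ratios $\log(g+1)/\log Z_j$ sum to at most 20 over the levels at which $g$ is short. There are at most $r+1$ gaps and $20(r+1)$ levels. So at some level $j$ the short gaps satisfy $\prod(g+1)\le Z_j$. Take the least such $j$.

Cut $\{0\}\cup I\cup\{n+1\}$ at its long gaps. The first and last clusters lie within $Z_j$ of the ends. Every other cluster is a translate of a shape of level $j$. The *orbit* of a non-borderline $I$ consists of the sets obtained by translating these interior clusters separately, keeping the first element of each in its block.

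Such translations change each long gap by less than $2Z_j^3$, so it remains long. They therefore preserve the least level $j$ and the cluster structure, and distinct orbits are disjoint. The sum of $\chi_{I'}$ over an orbit is a product of recorded bits and recorded sums. It is thus a function of the class.

Given that $I$ is intact, the gaps of $A_I$ in the read are independent, and they determine $(m,A_I)$. The one that corresponds to a source gap $g$ is a sum of $g-1$ i.i.d. output lengths, plus an independent term whose law does not depend on $g$. An output length has finite mean and takes both values 0 and 1 with positive probability. Except with probability $e^{-\Omega(g)}$, the sum therefore contains $\Omega(g)$ fair coin flips. A unit shift changes its law by $O(g^{-1/2})$ in total variation. So changing a long gap by at most $2Z_j^3$ changes the law by $O(1/Z_j)$.

For $I,I'$ in one orbit, Cauchy–Schwarz now gives

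$$\big(\widehat{Tf}(I)-\widehat{Tf}(I')\big)^2\le O(r/Z_0)\,\big(a(I)+a(I')\big).$$

Replace the Fourier coefficients of $Tf$ by their average on each orbit, and by zero outside the orbits. The result is a function of the class, and its squared distance from $Tf$ is at most $\epsilon_n\|f\|^2$. This proves (11).

**Conclusion.** Compare the uniform i.i.d. source at $\theta=1$ with the source $xx'$ at $\theta=0$. Fix the shared seed. Let $f_u(Y)$ be the probability that the read $Y$ has sketch $u$, so that $\sum_u\|f_u\|^2\le1$. The probabilities of the sketch pair $(u,v)$ in the two experiments differ by

$$E\big[(Tf_u-\mathsf PTf_u)(Tf_v-\mathsf PTf_v)\big].$$

By (11), the total variation distance between the experiments is at most $\epsilon_n(\sum_u\|f_u\|)^2\le\epsilon_n2^B$.

We have $\epsilon_n\le(\log n)^{-2c}$ for some $c>0$ and all large $n$. If $B<c\log\log n$ for infinitely many $n$, the distance tends to zero along them. Since $\hat\theta^2+(1-\hat\theta)^2\ge1/2$, the two distortions then sum to at least $1/2-o(1)$. This contradicts $D<1/4$ and proves Theorem 1(b). ∎
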